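\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Extended HJB Equation for Mean-Variance Stopping:\\ Global Solvability and the Vanishing Regularization Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper concerns the entropy-regularized extended Hamilton--Jacobi--Bellman (HJB) system for mean-variance stopping. Dong and Zheng solved it for bounded data and a small horizon, and derived its vanishing regularization limit formally. For a Lipschitz reward and a uniformly non-degenerate diffusion with continuous coefficients that are Lipschitz in space, we prove that a classical solution and an equilibrium intensity exist on every finite horizon. If the drift and volatility are bounded, the solution is unique among those of polynomial growth. As the regularization vanishes, the solutions converge along subsequences to solutions of a relaxed variational system with two thresholds. The formally derived variational inequality holds in a weak sense if the expected rewards converge locally uniformly, but it is false in general. For every horizon, positive risk aversion and dimension, we give an example with smooth bounded coefficients in which every limit jumps in time and violates it.
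\end{abstract}

\section{Introduction}
Given a diffusion $X$, a reward $f$ and a risk aversion $\gamma>0$, the mean-variance (MV) stopping problem evaluates a stopping time $\tau\le T$ by
\[
\E[f(X_\tau)]-\frac\gamma2\mathrm{Var}[f(X_\tau)].
\]
The variance makes the problem time-inconsistent. Pedersen and Peskir \cite{PP} treat it through dynamic optimality. The game-theoretic approach looks instead for an equilibrium among the successive selves of the agent. For control problems it leads to the extended HJB system of Bj\"ork et al.\ \cite{BKM}. For stopping problems, Christensen and Lindensj\"o \cite{CL} develop it with mixed strategies generated by Cox processes.

The work closest to ours is that of Dong and Zheng \cite{DZ}. They add an entropy term of weight $\lambda$ to the MV criterion and derive an extended HJB system for the equilibrium intensity. They prove that it has a classical solution when the data are bounded and $T$ is small \cite[Theorem 3.2]{DZ}. The admissible horizon in their proof depends on $\lambda$. They then let $\lambda\to0$ formally, obtain a system of variational inequalities, and leave the convergence open. For $\gamma=0$ the convergence is due to Dong \cite{D}.

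Several related results are available. Yu and Yuan \cite{YY} use vanishing entropy for stopping problems in discrete time. Huang et al.\ \cite{HYZ} prove global well-posedness of a regularized equilibrium HJB system, and Wang et al.\ \cite{WYZZ} justify the vanishing entropy limit under non-exponential discounting. These two papers concern the control of a bounded drift. They do not cover the present problem, where the control is a killing rate with no a priori bound. Luo and Yu \cite{LY} prove local Sobolev convergence of a penalized PDE for time-inconsistent stopping. They point out that their PDE need not be the HJB system of the penalized control problem. The system studied here is the HJB system of a regularized control problem.

We prove three results. The first two hold under Assumption \ref{ass}, which is the standing Lipschitz and non-degeneracy assumption of \cite{DZ} together with continuity in time.
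\begin{enumerate}
\item The regularized system has a classical solution for all $T$ and $\lambda$, with possibly unbounded data, and this solution defines an equilibrium. If the drift and volatility are bounded, it is the only solution of polynomial growth (Theorems \ref{ver} and \ref{global}).
\item The solutions are compact as $\lambda\to0$, and every limit solves a relaxed system with two thresholds. The differential relations predicted in \cite{DZ} follow, in a weak sense, if the expected rewards converge locally uniformly (Theorem \ref{limit}).
\item The predicted limit is false in general. For bounded drift and volatility we give a criterion under which every limit jumps in the direction that the variational inequality forbids (Theorem \ref{fail}). Section \ref{example} verifies the criterion in an explicit example.
\end{enumerate}

We now describe the method. The obstacle to global existence is a quadratic gradient term, which lowers the value and thereby raises the intensity exponentially. We absorb it by subtracting from the value a multiple of the squared distance between the expected reward and a mollification of $f$. The entropy term pays for the mollification error. The resulting bound is independent of the intensity. Auxiliary functions of this kind are familiar for quadratic systems, see Bensoussan and Frehse \cite{BF} and Xing and \v Zitkovi\'c \cite{XZ}. For the limit we use a localization by absorption as in Brezis \cite{Bre}, and truncated test functions as in Boccardo and Murat \cite{BM}. The two thresholds resemble the hysteresis found by Monneau and Weiss \cite{MW} in a combustion model.

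Section 2 formulates the problem. Section 3 solves the regularized system and Section 4 studies its limit. Section 5 gives the example and answers a question of \cite{DZ} on discrete time approximation. Section 6 concludes. The Appendix states the linear theory that we use.

\section{Mean-Variance Stopping and its Regularization}
Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let
\[
dX_s=b(s,X_s)ds+\sigma(s,X_s)dW_s
\]
in $\R^d$. We write $\E_{t,x}$ for expectation given $X_t=x$. The following is in force throughout.

\begin{assumption}\label{ass}
The functions $b,\sigma$ are continuous on $[0,T]\times\R^d$ and Lipschitz in $x$, uniformly in $t$. The reward $f:\R^d\to\R$ is Lipschitz. The matrix $a=\sigma\sigma^T$ satisfies $a\ge cI$ for some $c>0$.
\end{assumption}

Put $Q=(0,T)\times\R^d$, $\br x=(1+|x|^2)^{1/2}$, $|\xi|_a^2=\xi\cdot a\xi$, $q(r)=r-\frac\gamma2r^2$, and
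\[
\mathcal L\varphi=\tfrac12\mathrm{tr}(a\,\partial_{xx}\varphi)+b\cdot\partial_x\varphi,\qquad \A=\partial_t+\mathcal L.
\]
Let $\mathcal P$ be the class of functions in $C([0,T]\times\R^d)\cap C^{1,2}([0,T)\times\R^d)$ of polynomial growth in $x$, uniformly in $t$. No growth condition is imposed on derivatives. Constants $C,c>0$ may change from line to line, and $C_\lambda$ may also depend on $\lambda$.

A strategy is a function $\pi(t,x)\ge0$, and we write $\pi_s=\pi(s,X_s)$. Given an independent unit exponential variable $\Theta$, the agent stops at
\[
\tau=\inf\Big\{s\ge t:\int_t^s\pi_r\,dr\ge\Theta\Big\}\wedge T.
\]
With $D_s=\exp(-\int_t^s\pi_r\,dr)$ we have
\[
\E_{t,x}[\varphi(X_\tau)]=\E_{t,x}\Big[\int_t^T\varphi(X_s)\pi_sD_s\,ds+\varphi(X_T)D_T\Big].
\]
Let $H(v)=v-v\log v$. Note that $H\le1$, and that $H\ge0$ on $[0,e]$. The regularized criterion of \cite{DZ} is
\[
J^\lambda(t,x;\pi)=\E_{t,x}\Big[q(f(X_\tau))+\lambda\int_t^TH(\pi_s)D_s\,ds\Big]+\frac\gamma2\big(\E_{t,x}[f(X_\tau)]\big)^2 .
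\]

\begin{definition}[\cite{DZ}]
Let $\pi^{\varepsilon,v}$ equal the constant $v$ on $[t,t+\varepsilon]$ and $\pi$ afterwards. The strategy $\pi$ is an equilibrium if, for all $t<T$, $x\in\R^d$ and $v>0$,
\[
\liminf_{\varepsilon\downarrow0}\frac{J^\lambda(t,x;\pi)-J^\lambda(t,x;\pi^{\varepsilon,v})}{\varepsilon}\ge0 .
\]
\end{definition}

To any pair of functions $(V,g)$ we associate
\[
u=g-f,\qquad Y=V-f+\frac\gamma2u^2,\qquad Z=V-f-\frac\gamma2u^2 .
\]
These functions carry the same indices as the pair.

\section{Global Solution of the Regularized Problem}
For $\kappa>0$ consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\A V+\lambda\pi-\kappa|\partial_xg|_a^2=0,&&V(T,\cdot)=f,\\
&\A g-\pi(g-f)=0,&&g(T,\cdot)=f,
\end{aligned}\right.
\end{equation}
coupled through
\begin{equation}\label{gibbs}
\pi=\exp(-Y/\lambda).
\end{equation}
A \emph{classical solution} is a solution with $V,g\in\mathcal P$. Put $h=V-\kappa g^2$. Since $\A(g^2)=2g\A g+|\partial_xg|_a^2$, the equations in \eqref{sys} are equivalent to
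\begin{equation}\label{semi}
\A g=\pi u,\qquad \A h=-\pi(\lambda+2\kappa gu).
\end{equation}

\begin{remark}
The system is printed in \cite{DZ} with $\kappa=\gamma$. The value that corresponds to $J^\lambda$ is $\kappa=\gamma/2$, as the next proof shows, and this value also appears in \cite[Section 5.1]{DZ}. We prove existence and uniqueness for every $\kappa>0$, which covers both versions.
\end{remark}

The verification theorem of \cite{DZ} requires polynomial growth of $\pi$ and of the derivatives of $(V,g)$. We first localize its proof to remove these requirements.

\begin{theorem}\label{ver}
Let $(V,g)$ be a classical solution of \eqref{sys}--\eqref{gibbs} with $\kappa=\gamma/2$. Then $g=\E_{t,x}[f(X_\tau)]$, $V=J^\lambda(\cdot\,;\pi)$, and $\pi$ is an equilibrium.
\end{theorem}
\begin{proof}
We have $Y=h-q(f)+\gamma gu$ and $\lambda H(\pi)=\pi(\lambda+Y)$. Hence \eqref{semi} gives
\[
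\A h+\pi(q(f)-h)+\lambda H(\pi)=0.
\]
Let $\theta_k$ be the minimum of $T-1/k$ and the exit time from the ball $B_k$. By It\^o's formula,
\[
h(t,x)=\E_{t,x}\Big[D_{\theta_k}h(\theta_k,X_{\theta_k})+\int_t^{\theta_k}\big(q(f(X_s))\pi_s+\lambda H(\pi_s)\big)D_s\,ds\Big].
\]
Let $k\to\infty$. Since $\int_t^T\pi_sD_sds\le1$, dominated convergence applies to the terms without $H$. Monotone convergence applies to $1-H\ge0$, and shows that the entropy term is integrable. The same argument gives $g=\E_{t,x}[f(X_\tau)]$. Thus $V=h+\frac\gamma2g^2=J^\lambda(\cdot\,;\pi)$.

By the Markov property,
\begin{align*}
J^\lambda(t,x;\pi^{\varepsilon,v})={}&\E_{t,x}\Big[\int_t^{t+\varepsilon}\big(vq(f(X_s))+\lambda H(v)\big)e^{-v(s-t)}ds+e^{-v\varepsilon}h(t+\varepsilon,X_{t+\varepsilon})\Big]\\
&+\frac\gamma2\Big(\E_{t,x}\Big[\int_t^{t+\varepsilon}vf(X_s)e^{-v(s-t)}ds+e^{-v\varepsilon}g(t+\varepsilon,X_{t+\varepsilon})\Big]\Big)^2 .
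\end{align*}
The process leaves $B_1(x)$ before $t+\varepsilon$ with probability $O(\varepsilon^4)$. By the Cauchy--Schwarz inequality and polynomial growth, stopping it at that exit time changes each expectation by $O(\varepsilon^2)$. It\^o's formula in $B_1(x)$ therefore gives
\begin{align*}
\lim_{\varepsilon\downarrow0}\frac{J^\lambda(t,x;\pi^{\varepsilon,v})-V(t,x)}{\varepsilon}
&=\A h+v(q(f)-h)+\lambda H(v)+\gamma g(\A g-vu)\\
&=-\lambda\Big(\pi-v+v\log\frac v\pi\Big)\le0 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{global}
Under Assumption \ref{ass}, for all $T,\lambda,\kappa>0$ the system \eqref{sys}--\eqref{gibbs} has a classical solution. In particular, the regularized MV problem has an equilibrium on every finite horizon. If $b$ and $\sigma$ are bounded, the classical solution is unique and $\pi$ is bounded.
\end{theorem}
\begin{proof}
{\it Step 1. Bounds independent of the intensity.}
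Let $\pi\ge0$ be any continuous function, and let $V,g\in\mathcal P$ solve \eqref{sys}. We claim that
\begin{equation}\label{apriori}
|u|\le C\br x\sqrt{T-t},\qquad V-f\ge-C_\lambda\br x^3,
\end{equation}
with constants independent of $\pi$, and that the powers of $\br x$ can be dropped if $b,\sigma$ are bounded.

As above, $g=\E_{t,x}[f(X_\tau)]$, so the first bound follows from Lemma \ref{lin}(1). For the second, let $\varepsilon=\sqrt{\lambda/\kappa}$. Mollify $f$ to get a smooth $\phi$ with $|\phi-f|\le\varepsilon$ and bounded first and second derivatives. Set
\[
\Phi=V-\phi-2\kappa(g-\phi)^2 .
\]
From \eqref{sys},
\begin{align*}
\A\Phi={}&-\pi\big(\lambda+4\kappa(g-\phi)(g-f)\big)+\kappa|\partial_xg|_a^2-2\kappa|\partial_x(g-\phi)|_a^2\\
&+\big(4\kappa(g-\phi)-1\big)\mathcal L\phi .
\end{align*}
Since $(g-\phi)(g-f)\ge-\varepsilon^2/4$, the term containing $\pi$ is nonpositive. The two gradient terms add up to at most $2\kappa|\partial_x\phi|_a^2$. Hence $\A\Phi\le C_\lambda\br x^3$, and $\A\Phi\le C_\lambda$ if $b,\sigma$ are bounded. Also $\Phi(T,\cdot)\ge-\varepsilon-2\lambda$. It\^o's formula, localized as before, gives $\Phi\ge-C_\lambda\br x^3$, respectively $\Phi\ge-C_\lambda$. As $V-f\ge\Phi-\varepsilon$, the claim follows.

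Next choose $N$ so large that $\psi=Ne^{N(T-t)}\br x$ satisfies $\psi\ge|f|$ and $\A\psi\le-\lambda$. Suppose that also $\pi\le e^{-Y/\lambda}$. On $\{V>\psi\}$ we then have $\pi\le1$, so $\A(V-\psi)\ge0$ there. Lemma \ref{lin}(2) gives $V\le\psi$.

{\it Step 2. A truncated system.}
Let $0\le\chi_n\le1$ be smooth, equal to $1$ on $B_n$ and supported in $B_{n+1}$. Let $m_n$ be the maximum of $\psi$ on $[0,T]\times\overline B_{n+1}$, and let $\bar g$ be the projection of $g$ onto $[-m_n,m_n]$. Define
\[
\pi_n=\chi_n(x)\min\Big\{n,\exp\Big(-\frac{h+\kappa\bar g^2-f+\frac\gamma2(\bar g-f)^2}{\lambda}\Big)\Big\},
\]
and consider
\[
\A g=\pi_n(\bar g-f),\qquad \A h=-\pi_n\big(\lambda+2\kappa\bar g(\bar g-f)\big),
\]
with terminal value $y_T=(f,f-\kappa f^2)$. For $y=(g,h)$ this reads $\A y=F_n(x,y)$, where $F_n$ is bounded and globally Lipschitz. Picard iteration gives a continuous solution $y_n=(g_n,h_n)$ of
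\[
y(t,x)=\E_{t,x}\Big[y_T(X_T)-\int_t^TF_n(X_s,y(s,X_s))ds\Big]
\]
on all of $[0,T]$. By Lemma \ref{lin}(3), $y_n$ is in $W^{1,2}_{p,\rm loc}$ for all finite $p$. It is thus locally H\"older, and the same lemma gives $g_n,h_n\in\mathcal P$.

We have $\A g_n\ge0$ on $\{g_n>\psi\}$ and $\A g_n\le0$ on $\{g_n<-\psi\}$. Lemma \ref{lin}(2) gives $|g_n|\le\psi$, so $\bar g_n=g_n$ on the support of $\chi_n$. Therefore $V_n=h_n+\kappa g_n^2$ and $g_n$ solve \eqref{sys} with the intensity $\pi_n\le e^{-Y_n/\lambda}$.

{\it Step 3. Removing the truncation.}
By Step 1, uniformly in $n$,
\[
|y_n|\le C_\lambda\br x^3,\qquad e^{-Y_n/\lambda}\le\exp(C_\lambda\br x^3).
\]
On each set $[0,T]\times B_R$, it follows that $y_n$ and $\A y_n$ are uniformly bounded, and that $\pi_n=e^{-Y_n/\lambda}$ for large $n$. By Lemma \ref{lin}(3), a subsequence converges locally uniformly on $[0,T)\times\R^d$ and weakly in $W^{1,2}_{p,\rm loc}$. The limit solves \eqref{gibbs}--\eqref{semi} and is $C^{1,2}$ there.

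For $|x|\le R$, let $\theta$ be the minimum of $T$ and the exit time from $B_1(x)$. Then $y_n(t,x)=\E_{t,x}[y_n(\theta,X_\theta)]+O(T-t)$ and $P(\theta<T)=O(T-t)$, uniformly in $n$ and $x$. Since $y_T$ is locally Lipschitz, $|y_n(t,x)-y_T(x)|=O(\sqrt{T-t})$ with the same uniformity. So the limit attains the terminal value continuously, and it is a classical solution.

{\it Step 4. Uniqueness.}
Let $b,\sigma$ be bounded. By Step 1, for every classical solution $u$ is bounded and $Y$ is bounded below, so $\pi$ is bounded. Take two solutions, denote their differences by $\delta$, and put $\rho=|\delta h|+\br x|\delta g|$. Then $|\delta\pi|\le C_\lambda|\delta Y|\le C_\lambda\rho$, and \eqref{semi} gives
\[
|\A\,\delta g|\le C_\lambda\rho,\qquad|\A\,\delta h|\le C_\lambda\br x\rho .
\]
Suppose $\rho(t_1,\cdot)=0$, as is the case for $t_1=T$. For $t\le t_1$,
\[
\rho(t,x)\le C_\lambda\E_{t,x}\int_t^{t_1}(\br x+\br{X_s})\rho(s,X_s)\,ds .
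\]
Let $\omega(t,x)=\exp\big((1+L(t_1-t))\br x\big)$. Let $M<\infty$ be the supremum of $\rho/\omega$ over $[(t_1-1/L)^+,t_1]\times\R^d$. On this strip $\omega(s,X_s)\le\omega(s,x)e^{2|X_s-x|}$. By Lemma \ref{lin}(1),
\[
\rho(t,x)\le C_1M\int_t^{t_1}\br x\,\omega(s,x)\,ds\le\frac{C_1M}{L}\,\omega(t,x),
\]
where $C_1$ depends on neither $L$ nor $t_1$. Taking $L=2C_1$ gives $M=0$. Finitely many such strips cover $[0,T]$.
\end{proof}

\section{Vanishing Regularization Limit for the Original Problem}
From now on $\kappa=\gamma/2$, so $h=V-\frac\gamma2g^2$. For $\lambda\in(0,1]$ let $(V^\lambda,g^\lambda)$ be any classical solution of \eqref{sys}--\eqref{gibbs}. A \emph{limit pair} is an almost everywhere limit $(V,g)$ of $(V^n,g^n)=(V^{\lambda_n},g^{\lambda_n})$ for some $\lambda_n\to0$. The system obtained formally in \cite{DZ}, written with the coefficient $\gamma/2$, is
\begin{equation}\label{VI}
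\left\{\begin{aligned}
&\min\Big\{-\Big(\A V-\frac\gamma2|\partial_xg|_a^2\Big),\,Y\Big\}=0,\\
&\A g=0\ \text{ on }\{Y>0\},\\
&g=f\ \text{ on }\{Y=0\},\qquad V(T,\cdot)=g(T,\cdot)=f .
\end{aligned}\right.
\end{equation}

Since $a$ is locally Lipschitz in $x$, we can write $\mathcal L\varphi=\frac12\mathrm{div}(a\partial_x\varphi)+\beta\cdot\partial_x\varphi$ with $\beta$ locally bounded. This defines $\A\varphi$ as a distribution whenever $\varphi,\partial_x\varphi\in L^2_{\rm loc}(Q)$. The product $f\A\varphi$ is defined by testing $\A\varphi$ against $f\zeta$, $\zeta\in C_c^\infty(Q)$.

\begin{theorem}\label{limit}
Under Assumption \ref{ass}, every sequence $\lambda_n\to0$ has a subsequence along which $(V^n,g^n)$ converges to a limit pair. For every limit pair, the convergence holds in $L^p_{\rm loc}(Q)$ for all $p<\infty$, the spatial gradients converge weakly in $L^2_{\rm loc}(Q)$, and the following hold.
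\begin{enumerate}
\item Almost everywhere, $Y\ge0$, $V\le g$ and $|g-f|\le C\br x\sqrt{T-t}$. In particular, $V$ and $g$ attain the terminal value $f$.
\item $\A h+\gamma f\A g\le0$ in the sense of distributions.
\item There is an open set $\mathcal C\subset Q$ such that, up to null sets,
\[
\Big\{V-\frac\gamma2(f-g)^2>f\Big\}\subset\mathcal C\subset\Big\{V+\frac\gamma2(f-g)^2>f\Big\},
\]
and in which $\A V=\frac\gamma2|\partial_xg|_a^2$ and $\A g=0$ hold classically.
\item If $g^n\to g$ locally uniformly in $Q$, then $\mathcal C=\{Y>0\}$ up to a null set, and $\A V-\frac\gamma2|\partial_xg|_a^2\le0$ in the sense of distributions.
\end{enumerate}
\end{theorem}
\begin{proof}
We work in an arbitrary fixed compact cylinder in $Q$. Constants may depend on it, and on a smooth cutoff $0\le\zeta\le1$ supported in its interior, but not on $\lambda$. We omit the index $\lambda$ in Steps 1--3.

{\it Step 1. A differential inequality.}
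By \eqref{apriori}, $|u|\le C$. By Theorem \ref{ver} and $H\le1$, we have $V\le g+\lambda T$. For $K>\gamma/2$ put $Z_K=V-f-Ku^2$, a locally Lipschitz function. Using $\A u=\pi u-\mathcal Lf$ we obtain, in the weak sense,
\begin{equation}\label{ident}
\begin{aligned}
&\A Z_K+\pi(\lambda+2Ku^2)+\Big(K-\frac\gamma2\Big)|\partial_xu|_a^2\\
&\quad=\mathrm{div}F+(\gamma-K)\partial_xu\cdot a\partial_xf+(2Ku-1)\beta\cdot\partial_xf+\frac\gamma2|\partial_xf|_a^2,
\end{aligned}
\end{equation}
where $F=(Ku-\frac12)a\partial_xf$. Young's inequality gives, with constants depending on $K$,
\begin{equation}\label{super}
\A Z_K+\pi(\lambda+2Ku^2)+c|\partial_xu|^2\le\mathrm{div}F+C,\qquad|F|\le C.
\end{equation}

{\it Step 2. Uniform estimates.}
Take $K=\gamma$ and a constant $M\ge\frac{3\gamma}2u^2$. Then $y=(Z_\gamma+M)^-\le Y^-$, and
\begin{equation}\label{absorb}
\lambda\pi=\lambda e^{-Y/\lambda}\ge\frac{(Y^-)^2}{2\lambda}\ge\frac{y^2}2 .
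\end{equation}
Testing \eqref{super} with $\zeta^6y$ gives
\[
\int\zeta^6\big(|\partial_xy|^2+y^3\big)\le C\int\big(\zeta^5y^2+\zeta^5y|\partial_xy|+\zeta^6|\partial_xy|+\zeta^5y\big).
\]
After absorbing the gradient terms, $\int(\zeta^2y)^3\le C\int(\zeta^2y)^2+C$. Hence $\int(\zeta^2y)^3\le C$. Lemma \ref{lin}(4), applied to $Z_\gamma+M$, now bounds $y$ pointwise on smaller cylinders. As the cylinder was arbitrary, $V$ is bounded on compact subsets of $Q$, uniformly in $\lambda$.

Choose a constant $M'$ with $1\le M'-Z_\gamma\le C$, and test \eqref{super} with $\zeta^2(M'-Z_\gamma)$. The term $\A Z_\gamma$ contributes $\frac12\int\zeta^2|\partial_xZ_\gamma|_a^2$ to the left side. Its other contributions, and the right side, are bounded in absolute value by $C+C\int\zeta|\partial_xZ_\gamma|$. Therefore
\begin{equation}\label{energy}
\int\zeta^2\big(|\partial_xZ_\gamma|^2+|\partial_xu|^2+\lambda\pi+\pi u^2\big)\le C .
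\end{equation}

{\it Step 3. Compactness.}
We have
\[
\A(u^3)=3\pi u^3-3u^2\mathcal Lf+3u|\partial_xu|_a^2 .
\]
Together with \eqref{ident} and \eqref{energy}, this shows that each of $\partial_t(u^3)$ and $\partial_tZ_\gamma$ is locally the sum of a term bounded in $L^1$ and the divergence of a term bounded in $L^2$. On interior cylinders $I\times B$, the functions $u^3$ and $Z_\gamma$ are thus bounded in $L^2(I;H^1(B))$, with time derivatives bounded in $L^1(I;H^{-m}(B))$ for large $m$. Such a family is relatively compact in $L^2(I\times B)$ \cite[Corollary 4]{S}. Along a diagonal subsequence $u^3$ and $Z_\gamma$, hence $g$ and $V$, converge almost everywhere. The other modes of convergence follow from Step 2.

{\it Step 4. Proof of (1)--(3).}
By \eqref{absorb} and \eqref{energy}, $\int\zeta^2((Y^n)^-)^2\le C\lambda_n$. This, \eqref{apriori} and $V^n\le g^n+\lambda_nT$ give (1). By \eqref{semi},
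\[
\A h^n+\gamma f\A g^n=-\pi^n\big(\lambda_n+\gamma(u^n)^2\big)\le0 .
\]
The left side is linear in $(h^n,g^n)$, so weak convergence gives (2).

Let $\mathcal C$ be the set of points having a neighbourhood $\mathcal N$ with $\liminf_n\inf_{\mathcal N}Y^n>0$. It is open, and $Y>0$ almost everywhere in it. In $\mathcal C$ we have $\pi^n\to0$ locally uniformly. By \eqref{semi} and Lemma \ref{lin}(3), $\A g=\A h=0$ classically in $\mathcal C$, which gives the equations in (3).

Almost every $z\in Q$ is a Lebesgue point of $(V,g)$ with respect to the parabolic cylinders $Q_r(z)$ of Lemma \ref{lin}(4). Apply that lemma to $Z_K^n-Z_K(z)$, using \eqref{super}. We get
\begin{equation}\label{lsc}
\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \sup_{Q_{r/2}(z)}\big(Z_K^n-Z_K(z)\big)^-=0 .
\end{equation}
If $Z(z)>0$, choose $K>\gamma/2$ with $Z_K(z)>0$. Since $Y^n\ge Z_K^n$, it follows that $z\in\mathcal C$.

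{\it Step 5. Proof of (4).}
Now $u^n\to u$ locally uniformly. Since $Y^n=Z_\gamma^n+\frac{3\gamma}2(u^n)^2$, \eqref{lsc} shows that every Lebesgue point with $Y>0$ lies in $\mathcal C$. Since $\A V^n\le\frac\gamma2|\partial_xg^n|_a^2$, it remains to show that $\partial_xu^n$ converges strongly in $L^2_{\rm loc}$.

On the open set $\{u\ne0\}$, $\A g^n=\pi^nu^n$ is bounded in $L^1_{\rm loc}$ by \eqref{energy}. For $\zeta$ supported in this set, testing $\A(g^n-g^m)$ with $\zeta^2(g^n-g^m)$ gives
\[
\int\zeta^2|\partial_x(g^n-g^m)|^2\le C\sup_{\mathrm{supp}\,\zeta}|g^n-g^m|\to0 .
\]
For general $\zeta$, let $S_\eta$ be the projection onto $[-\eta,\eta]$, and test $\A g^n=\pi^nu^n$ with $\zeta^2S_\eta(u^n)$. The right side is nonnegative, so
\[
\int\zeta^2|\partial_xS_\eta(u^n)|_a^2\le C\eta-\int\zeta^2a\partial_xf\cdot\partial_xS_\eta(u^n).
\]
As $n\to\infty$, the last integral tends to $\int_{\{|u|<\eta\}}\zeta^2a\partial_xf\cdot\partial_xu$. This vanishes as $\eta\to0$, because $\partial_xu=0$ almost everywhere on $\{u=0\}$. Hence
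\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\int_{\{|u|\le\eta/2\}}\zeta^2|\partial_xu^n|^2=0 .
\]
Combined with the convergence on $\{u\neq0\}$, this proves strong convergence.
\end{proof}

\begin{remark}
For smooth functions, $\A V-\frac\gamma2|\partial_xg|_a^2=\A h+\gamma g\A g$. Thus (2) is the differential inequality of \eqref{VI} with the factor $g$ replaced by $f$. Under the hypothesis of (4), the first two lines of \eqref{VI} hold in the weak sense stated. We do not claim that $g=f$ on $\{Y=0\}$.
\end{remark}

We next show that the hypothesis in (4) cannot be dropped. The criterion involves only the rule that never stops before $T$. Put
\[
g^0(t,x)=\E_{t,x}[f(X_T)],\qquad V^0(t,x)=g^0(t,x)-\frac\gamma2\mathrm{Var}_{t,x}[f(X_T)],
\]
and let $u^0,Y^0,Z^0,h^0$ be the associated functions.

\begin{theorem}\label{fail}
In addition to Assumption \ref{ass}, let $b,\sigma$ be bounded. Suppose that for some $t_0\in(0,T)$ and $x_0\in\R^d$:
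\begin{enumerate}
\item[(a)] for each $t_1\in(t_0,T)$ there is $c>0$ with $Y^0\ge c(T-t)$ on $[t_1,T]\times\R^d$;
\item[(b)] $Y^0(t_0,x_0)=0$ and $\partial_tY^0(t_0,x_0)>0$;
\item[(c)] $V^0(t_0,\cdot)>f$ at some point.
\end{enumerate}
Then $Z^0(t_0,x_0)<0$. Let $O$ be the connected component of $\{Z^0(t_0,\cdot)<0\}$ containing $x_0$. Every limit pair equals $(V^0,g^0)$ for $t>t_0$. On each compact subset of $O$ it satisfies
\begin{equation}\label{jump}
|V-f|+|g-f|\le C(t_0-t)^{1/4}
\end{equation}
almost everywhere, for $t<t_0$ close to $t_0$. Moreover, $V$ has no continuous version, and for every $k\in\R$ the inequality $\A V-k|\partial_xg|_a^2\le0$ fails in the sense of distributions. In particular, no limit pair solves \eqref{VI}.
\end{theorem}
\begin{proof}
Write $\Delta_s=f(X_s)-f(x)$, and let $\tau$ be the stopping time of $\pi^\lambda$. Theorem \ref{ver} gives
\begin{equation}\label{rep}
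u^\lambda=\E_{t,x}[\Delta_\tau],\qquad Z^\lambda=\E_{t,x}\Big[q(\Delta_\tau)+\lambda\int_t^TH(\pi^\lambda_s)D_s\,ds\Big].
\end{equation}
Likewise $u^0=\E_{t,x}[\Delta_T]$ and $Z^0=\E_{t,x}[q(\Delta_T)]$. The functions $u^\lambda,u^0$ are uniformly bounded, and always $Y=Z+\gamma u^2$.

{\it Step 1. The set $O$.}
By (c), $f$ is not constant. For $t<T$ the law of $X_T$ has full support \cite{SV}, so
\begin{equation}\label{strict}
u^0-Z^0=\frac\gamma2\E_{t,x}[\Delta_T^2]>0 .
\end{equation}
If $u^0(t_0,x_0)$ were zero, then $Y^0=Z^0<0$ at that point, contrary to (b). Hence $Z^0=-\gamma(u^0)^2<0$ at $(t_0,x_0)$.

We claim that $O$ contains a point $x_*$ with $V^0(t_0,x_*)>f(x_*)$. If $O=\R^d$, this is (c). Otherwise, at a boundary point of $O$ we have $Z^0=0$. There $u^0>0$ by \eqref{strict}, so $V^0-f=\frac\gamma2(u^0)^2>0$. Any nearby point of $O$ will do.

{\it Step 2. Convergence after $t_0$.}
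Let $I(t)=\int_t^T\sup_x\pi^\lambda(s,x)\,ds$. Since $P(\tau<T\mid\mathcal F_T)\le I(t)$,
\begin{equation}\label{close}
|u^\lambda-u^0|+\big|\E_{t,x}[q(\Delta_\tau)]-Z^0\big|\le C\sqrt{T-t}\,I(t).
\end{equation}
Fix $t_1\in(t_0,T)$ and $c_1>0$ with $Y^0\ge2c_1(T-t)$ for $t\ge t_1$. We claim that for small $\lambda$,
\begin{equation}\label{small}
\pi^\lambda(s,\cdot)\le e^{1-c_1(T-s)/\lambda},\qquad t_1\le s\le T .
\end{equation}
This holds at $s=T$. Suppose it holds on $[t,T]$. Then $H(\pi^\lambda)\ge0$ there, and
\[
I(t)\le e\min\{T-t,\lambda/c_1\}\le e\sqrt{\lambda(T-t)/c_1}.
\]
By Theorem \ref{global}, $\pi^\lambda\le C_\lambda$ everywhere. So for $t'\in[t_1,t]$, \eqref{rep} and \eqref{close} give
\[
Y^\lambda(t',\cdot)\ge(2c_1-C\sqrt\lambda)(T-t')-C_\lambda(t-t').
\]
If $C\sqrt\lambda\le c_1$ and $t-t'\le\lambda/C_\lambda$, the right side is at least $c_1(T-t')-\lambda$. This is \eqref{small} at $t'$. Finitely many such steps prove the claim.

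Consequently $I(t_1)\le e\lambda/c_1$, and $(V^\lambda,g^\lambda)\to(V^0,g^0)$ uniformly for $t\ge t_1$.

{\it Step 3. An inequality before $t_0$.}
Let $U$ be any connected open set containing $x_0$ and $x_*$, with compact closure in $O$. Every compact subset of $O$ lies in such a set. Let $x\in U$, $t=t_0-\delta$ and $t_1=t_0+\delta$, where $0<\delta<\delta_0$. Below, $\delta_0$ is decreased finitely many times, and constants are independent of $x$, $\delta$ and $\lambda$.

Put $\Gamma=\{\tau\le t_1\}$. By Step 2, $P(t_1<\tau<T)\to0$ as $\lambda\to0$. For fixed $(t,x)$, \eqref{rep} and $H\le1$ then give
\begin{align*}
u^\lambda&=u^0-\E_{t,x}[1_\Gamma(\Delta_T-\Delta_\tau)]+o(1),\\
Z^\lambda&\le Z^0-\E_{t,x}[1_\Gamma(q(\Delta_T)-q(\Delta_\tau))]+o(1).
\end{align*}
The event $\Gamma$ belongs to $\mathcal F_{t_1}\vee\sigma(\Theta)$. Given this $\sigma$-field, the conditional means of $\Delta_T$ and $q(\Delta_T)$ are
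\[
g^0(t_1,X_{t_1})-f(x)\quad\text{and}\quad\big(h^0+\gamma f(x)g^0\big)(t_1,X_{t_1})-f(x)-\frac\gamma2f(x)^2 .
\]
The functions $g^0,h^0$ are $C^1$ for $t<T$ and grow at most quadratically. So these means differ from $u^0(t,x)$ and $Z^0(t,x)$ by at most
\[
R=C(\delta+S+S^2),\qquad S=\sup_{t\le s\le t_1}|X_s-x|.
\]
On $\Gamma$ we also have $|\Delta_\tau|+|q(\Delta_\tau)|\le R$. Since $\E_{t,x}[R^4]\le C\delta^2$ and $R\le\delta^{1/4}+\delta^{-3/4}R^4$,
\[
\E_{t,x}[1_\Gamma R]\le C\delta^{1/4}(P(\Gamma)+\delta).
\]

Let $(V,g)$ be a limit pair. Take a point $(t,x)$ at which the convergence holds and $Y\ge0$; almost every point qualifies. Let $p=p(t,x)\in[0,1]$ be a cluster point of $1-P(\Gamma)$ along $\lambda_n$. We obtain
\begin{equation}\label{up}
|u-pu^0|\le C\delta^{1/4}(1-p+\delta),\qquad Z\le pZ^0+C\delta^{1/4}(1-p+\delta).
\end{equation}
Since $Z+\gamma u^2=Y\ge0$, it follows that
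\begin{equation}\label{gap}
0\le p\big(Z^0+\gamma p(u^0)^2\big)+C\delta^{1/4}(1-p+\delta).
\end{equation}

{\it Step 4. Stopping spreads through $U$.}
By (a), $Y^0(t_0,\cdot)\ge0$, so $\gamma(u^0)^2\ge-Z^0>0$ on $\{t_0\}\times O$. For small $\delta_0$ we therefore have $Z^0\le-c$ and $|u^0|\ge c$ on $[t_0-\delta_0,t_0]\times\overline U$. Choose $p_*\in(0,1/3)$ with $3\gamma p_*(u^0)^2\le c/2$ on this set. By \eqref{gap}, $p\le3p_*$ implies $p\le C\delta^{1/4}$.

Put $\rho=u/u^0$. By \eqref{up}, $|\rho-p|\le C\delta^{1/4}$. Hence, for small $\delta_0$ and almost everywhere,
\begin{equation}\label{alt}
\rho<2p_*\quad\Longrightarrow\quad p\le C\delta^{1/4}\ \text{ and }\ \rho\le p_* .
\end{equation}
For almost every $t$, Theorem \ref{limit} gives $\rho(t,\cdot)\in H^1(U)$. Its projection onto $[p_*,2p_*]$ is an $H^1$ function that takes at most two values. Its gradient thus vanishes, and it is constant on the connected set $U$. So either $\rho(t,\cdot)\le p_*$ almost everywhere in $U$, or $\rho(t,\cdot)\ge2p_*$ almost everywhere in $U$.

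By (b), $Y^0(t,x)\le-c\delta$ for $x$ in a neighbourhood of $x_0$, which may depend on $t$. In this neighbourhood,
\[
Z^0+\gamma p(u^0)^2=Y^0-\gamma(1-p)(u^0)^2\le-c(1-p+\delta).
\]
Dividing \eqref{gap} by $1-p+\delta$ gives $p\le C\delta^{1/4}$ there. For small $\delta_0$ this excludes the second alternative. Now \eqref{alt} and \eqref{up} give $|u|\le C\delta^{1/4}$ almost everywhere in $U$. By Theorem \ref{limit}(1), $-\frac\gamma2u^2\le V-f\le u$. This proves \eqref{jump}.

{\it Step 5. The sign of the jump.}
Take a nonzero $\zeta\in C_c^\infty(U)$, $\zeta\ge0$, supported where $V^0(t_0,\cdot)>f$. On its support, $V$ tends to $f$ as $t\uparrow t_0$ and to $V^0(t_0,\cdot)$ as $t\downarrow t_0$. Hence $V$ has no continuous version.

Take $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\chi(0)=1$. Test $\A V-k|\partial_xg|_a^2$ against $\zeta(x)\chi((t-t_0)/\varepsilon)$ and let $\varepsilon\to0$. Since $\partial_xV$ and $|\partial_xg|^2$ are locally integrable, only the time derivative contributes in the limit. The limit equals
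\[
\int\zeta(x)\big(V^0(t_0,x)-f(x)\big)dx>0 .\qedhere
\]
\end{proof}

\section{Further Discussions}
\subsection{An Explicit Example}\label{example}
We show that (a)--(c) can hold for any $T$, $\gamma$ and $d$, with smooth bounded $b,\sigma$ and linear $f$. First let $d=1$, $\gamma=2$, $T=3/2$, $\sigma=1$ and $f(x)=x$. For small $\varepsilon>0$ put
\[
s=T-t,\qquad m=s\sin^2(\varepsilon x),\qquad w=s(2-m),\qquad b=\frac{\partial_sw-\frac12\partial_{xx}w}{1+\partial_xw}.
\]
Here $\partial_sw=2-2m$ and $\partial_xw=O(\varepsilon)$. The drift is smooth and periodic in $x$. It is bounded, together with its derivatives, uniformly in small $\varepsilon$. By construction $\A(x+w)=0$, so $u^0=w$.

By It\^o's isometry, the variance $\nu=\mathrm{Var}_{t,x}[X_T]$ equals $\E_{t,x}\int_t^T(1+\partial_xw)^2(r,X_r)dr$. Thus $|\nu-s|\le C\varepsilon s$. Also $\A(\nu-s)=1-(1+\partial_xw)^2$ is $O(\varepsilon)$ together with its first derivatives. The interior Schauder estimate \cite[Chapter IV]{L} gives $\partial_s\nu=1+O(\varepsilon)$ for $s\ge1$. Now
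\[
V^0-f=w-\nu,\qquad Y^0=w+w^2-\nu,\qquad\frac{Y^0}s=1-m+s(2-m)^2+O(\varepsilon).
\]

For $s\le1$ we have $m\le s\le1$, so $Y^0/s\ge1-C\varepsilon$. At $s=m=3/2$ we have $Y^0/s=-1/8+O(\varepsilon)$. Fix $\varepsilon$ small. Since $Y^0$ is continuous and periodic in $x$, there is a smallest $s_0>0$ at which it has a zero $x_0$, and $s_0\in(1,3/2)$. Condition (a) holds with $t_0=T-s_0$.

At $(t_0,x_0)$ we have $m-1=s_0(2-m)^2+O(\varepsilon)\ge\frac14-C\varepsilon>0$. Therefore
\[
\partial_tY^0(t_0,x_0)=2(1+2w)(m-1)+\partial_s\nu>0,
\]
which is (b). Finally $V^0(t_0,0)-f(0)=2s_0-\nu(t_0,0)>0$, which is (c).

For general $\gamma$ and $T$, use the process $\frac2\gamma X_{3t/(2T)}$. In the rescaled variables, this multiplies $u^0$, $V^0-f$ and $Y^0$ by $2/\gamma$, so (a)--(c) persist. For $d>1$, add independent Brownian coordinates and let $f$ be the first coordinate.

\subsection{Comparison with Discrete Time Approximation}
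In \cite[Section 5.2]{DZ}, a formal limit of discrete time games leads to \eqref{VI} with $Y$ replaced by $V-f$. It is asked there whether \eqref{VI} has a solution that does not solve this second system. With the coefficient $\gamma/2$ in both systems, the example shows that it does.

Indeed, $V^0-f=-w^2<0$ at $(t_0,x_0)$. Take $t_1>t_0$ close to $t_0$ as the initial time. On $[t_1,T]$ the pair $(V^0,g^0)$ is a classical solution of \eqref{VI}, because $Y^0>0$ for $t_1\le t<T$. Yet $V^0<f$ near $(t_1,x_0)$. By Step 2 of the proof of Theorem \ref{fail}, this solution is the uniform limit of the regularized solutions on $[t_1,T]$.

\section{Conclusions}
Under Assumption \ref{ass}, the regularized MV stopping problem has an equilibrium on every finite horizon. Its extended HJB system has exactly one classical solution of polynomial growth when $b$ and $\sigma$ are bounded. Vanishing regularization always produces subsequential limits, and these solve the relaxed system of Theorem \ref{limit}. They need not solve \eqref{VI}, even for smooth data, so a convergence theorem towards \eqref{VI} requires further structural assumptions. We have not settled uniqueness for unbounded $b,\sigma$, nor convergence of the whole family as $\lambda\to0$.

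\appendix
\section{Linear Estimates}
\begin{lemma}\label{lin}
Under Assumption \ref{ass} the following hold.
\begin{enumerate}
\item For $p\ge1$, $\E_{t,x}[\sup_{t\le r\le s}|X_r-x|^p]\le C_p\br x^p(s-t)^{p/2}$. If $b,\sigma$ are bounded, the factor $\br x^p$ can be dropped, and each exponential moment of $|X_s-x|$ is bounded uniformly in $t,s,x$.
\item If $\varphi\in\mathcal P$, $\varphi(T,\cdot)\le0$ and $\A\varphi\ge0$ on $\{\varphi>0\}$, then $\varphi\le0$.
\item Let $d+2<p<\infty$, and let $G'\Subset G\Subset[0,T)\times\R^d$ be relatively open cylinders. For $\varphi\in W^{1,2}_p(G)$,
\[
\|\varphi\|_{W^{1,2}_p(G')}\le C\big(\|\varphi\|_{L^\infty(G)}+\|\A\varphi\|_{L^\infty(G)}\big).
\]
If $\A\varphi$ is continuous, and H\"older in $x$ uniformly in $t$, then $\varphi\in C^{1,2}(G')$. If $F$ is bounded and continuous and $\varphi_T$ is continuous with polynomial growth, then
\[
\varphi(t,x)=\E_{t,x}\Big[\varphi_T(X_T)-\int_t^TF(s,X_s)ds\Big]
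\]
is continuous on $[0,T]\times\R^d$, lies in $W^{1,2}_{p,\rm loc}([0,T)\times\R^d)$, and solves $\A\varphi=F$.
\item For $z=(t,x)$ and $r\le1$, let $Q_r(z)=(t-r^2,t+r^2)\times B_r(x)$ lie in a fixed compact subset of $Q$. Let $\varphi$ be Lipschitz and satisfy $\A\varphi\le\mathrm{div}F+M$ weakly in $Q_r(z)$, where $|F|\le M$. Then
\[
\sup_{Q_{r/2}(z)}\varphi^-\le C\Big(r^{-d-2}\int_{Q_r(z)}(\varphi^-)^2\Big)^{1/2}+CMr,
\]
where $C$ depends only on the coefficients and the compact set.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) consists of the standard moment estimates for stochastic differential equations. For (2), apply It\^o's formula up to the first entrance into $\{\varphi\le0\}$, localize, and use (1).

The first assertion of (3) is the interior $L^p$ estimate \cite[Chapter VII]{L}. The second follows from the Schauder theory in the space variables \cite{Bra,Lo}. That theory makes $\partial_{xx}\varphi$ H\"older in $x$, uniformly in $t$. It is then jointly continuous by interpolation, and $\partial_t\varphi$ is continuous by the equation. In the third assertion, continuity follows from (1) and the continuous dependence of $X$ on $(t,x)$. By the strong Markov property and the It\^o--Krylov formula, $\varphi$ agrees on each cylinder with the strong solution of the Dirichlet problem having $\varphi$ as boundary value.

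Part (4) is the local maximum principle for weak subsolutions \cite[Chapter VI]{L}, applied to $-\varphi$ after reversing time.
\end{proof}

\end{document}
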